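# Topology Discovery of Sparse Random Graphs With Arbitrarily Placed Participants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the giant component of $\mathcal G(n,c/n)$, for fixed $c>1$, from the hop distances between a set of participating nodes. All other nodes are hidden. Anandkumar, Hassidim and Kelner obtained a sub-linear edit distance from about $n^{5/6}$ uniformly chosen participants, and showed that about $\sqrt n$ are necessary. We prove that *every* set of $n^{1/2+\varepsilon}$ participants suffices, even one chosen by an adversary who sees the graph. We also find the optimal error exponent under both the best and the worst placement. There is an explicit critical exponent $\alpha_*(c)\in(1/2,2/3)$. With $n^\alpha$ participants and $\alpha<\alpha_*$, the best and worst placements have the same error exponent. For $\alpha>\alpha_*$, a local placement rule gives exact recovery, while the worst placement leaves $n^{\alpha_*+o(1)}$ errors however close $\alpha$ is to one. The algorithm runs in polynomial time and uses shortest paths only.

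## 1 Introduction

Network tomography infers the interior of a network from measurements between a few cooperating nodes. Anandkumar, Hassidim and Kelner [1] showed that a sparse random graph can be discovered in this way by a vanishing fraction of its nodes. Their algorithms need uniformly sampled participants, whereas their lower bound makes no assumption on placement. They leave open both the gap between the exponents and the analysis of other sampling schemes.

In practice, participants are rarely a uniform sample. They may recruit their neighbors, gather in one region, or sit at the ends of long access paths. This raises three questions. Can a bad placement prevent discovery? Can a good placement reduce the number of participants? What is the smallest achievable error in each case? We answer all three, up to factors $n^{o(1)}$, for links of equal length.

### 1.1 Summary of Contributions

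Let $c_*<1$ solve $c_*e^{-c_*}=ce^{-c}$, and define

$$\kappa=\frac{\log c}{\log(1/c_*)},\qquad \varphi(\alpha)=1-\frac{2\alpha-1}{\kappa},\qquad \alpha_*=\frac{1+\kappa}{2+\kappa}.$$

The inequality $c-1/c>2\log c$ gives $cc_*<1$. Hence $0<\kappa<1$ and $1/2<\alpha_*<2/3$. The exponent $\alpha_*$ is the fixed point of $\varphi$, and it tends to $1/2$ as $c\to\infty$. Theorems 1, 2 and 4 give the following optimal edit distances.

| $n^\alpha$ participants | Best placement | Worst placement |
|---|---|---|
| $\alpha\le 1/2$ | $n^{1-o(1)}$ | $n^{1-o(1)}$ |
| $1/2<\alpha<\alpha_*$ | $n^{\varphi(\alpha)+o(1)}$ | $n^{\varphi(\alpha)+o(1)}$ |
| $\alpha_*<\alpha<1$ | $0$ | $n^{\alpha_*+o(1)}$ |

For comparison, the guarantees of [1] are strongest for homogeneous lengths and $c\to\infty$. They then require about $n^{5/6}$ uniform participants for sub-linear error. For exact recovery they require about $n^{11/12}$, together with second shortest paths. Our results hold for each $c>1$, and Theorem 1 holds for all placements simultaneously.

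We work with hop distances, which is the setting of the lower bound in [1]. The algorithms of [1] also allow unequal lengths, bounded on the edges of the minimal representation, at a cost in the exponent. We do not treat unknown unequal lengths.

### 1.2 Related Work

The closest work is [1], from which we take the problem and the error measure. Other work differs in what is observed.

*(i) End-to-end measurements.* Trees are determined by their leaf distances [5], and can be recovered from few samples by quartet methods [4, 8]. General graphs have been reconstructed from the richer data of path intersections [3]. Monitor placement has been studied for identifying link lengths when the topology is known [13].

*(ii) Distance queries.* Random graphs can be reconstructed from few distance queries [2, 12, 14]. In that model every node is labeled and may be queried.

*(iii) Boundary rigidity.* Certain triangulations and cube complexes are determined by the distances between their boundary vertices [6, 10]. There the geometry prescribes the observed set.

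Our local test extends the quartet test of [1] to three large groups of nodes. The role of $c_*$ in slow neighborhood growth, and the separation of slow from regular growth, come from work on the diameter [9, 15]. Our converse counts the possible outputs of an estimator, as in [1], and uses the structure theorem of Ding, Lubetzky and Peres [7].

## 2 System Model

**Notation.** We write $d$ for hop distance, $B_j(v)$ for the ball of radius $j$ about $v$, and $\Gamma_j(v)$ for the sphere. A geodesic is a shortest path. "A.a.s." means with probability tending to one. All $o(\cdot)$ terms are uniform over nodes and sets of participants. Put

$$L=\log_c n,\qquad s=2\lceil(\log\log n)^2\rceil,\qquad \sigma=s+1,\qquad \omega=\lceil\log^4 n\rceil .$$

### 2.1 Random Graphs

The network is $G\sim\mathcal G(n,c/n)$, where $n$ and the constant $c>1$ are known. A.a.s. $G$ has at most $cn$ edges, maximum degree at most $\log n$, and a giant component of size $\Theta(n)$. Every other component has $O(\log n)$ nodes and at most one cycle [11].

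### 2.2 Participation Model

The participants form a subset $V$ of the giant component. It may depend on $G$ in any way. Nodes outside $V$ are hidden.

### 2.3 Delay and Routing Model

Messages follow geodesics, with ties broken arbitrarily and one fixed route per pair. Link delays are independent, lie in a fixed bounded interval, and have a common known variance, normalized to one. The end-to-end delay variance between $a$ and $b$ is therefore $d(a,b)$. Except in Section 7, an estimator is given $V$ and $(d(a,b))_{a,b\in V}$.

## 3 Reconstruction Guarantees

### 3.1 Minimal Representation

Let $H$ be obtained from the giant component by repeatedly deleting hidden nodes of degree at most one. It is an induced subgraph, and contains every path of $G$ between two of its nodes. Suppressing the hidden nodes of degree two gives the *minimal representation* $\widetilde G_V$ of [1]. We keep loops and multiple edges. The same reduction applies to any graph, with components that reduce to a hidden cycle deleted.

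### 3.2 Performance Measures

The edit distance $\Delta(F,F';V)$ is the smallest $\ell_1$ distance between the adjacency matrices of $F$ and $F'$ over all relabelings of hidden nodes. Isolated hidden nodes may be added to either graph.

Deleting one edge of a graph removes at most one edge of its minimal representation, after which at most two further reductions apply. Thus passing to minimal representations increases edit distances by at most a constant factor.

## 4 Preliminaries

### 4.1 Hubs and Offsets

A node $v$ is a *hub* if it has three neighbors, each of which has at least $\omega$ nodes within distance $s$ in $G-v$. A path is *quiet* if none of its interior nodes is a hub. The *offset* $t(a)$ is the distance from $a$ to the nearest hub. The first $t(a)$ edges of any path from $a$ form a quiet path.

An adversary can give every participant an offset of order $L$, so the algorithm must correct for offsets. Let $\mu(a)$ be the average of $d(a,b)$ over $b\in V$, and let $\mu$ be the average of $\mu(a)$ over $a\in V$. Our estimate is

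$$\hat t(a)=\max\{0,\ \mu(a)-(\mu+L)/2\}.$$

### 4.2 Tripod Tests

The parameters are $\alpha\in(1/2,\alpha_*]$, a small constant $\eta>0$, and a large integer $M=M(\eta)$. Set

$$r=(1-\alpha+3\eta)L,\qquad R=(2\alpha-1-11\eta)L,\qquad \Lambda=\lceil n^\eta\rceil .$$

Then $2r+R=(1-5\eta)L$, and $R/L$ is a constant in $(0,1/3)$.

**Definition 1 (Tripod).** A tripod consists of disjoint groups $A_1,A_2,A_3\subset V$, each of size $M$, and an integer function $h$ on their union, such that

- (T1) $30\sigma\le h(a)\le \hat t(a)+r$ for every member $a$;
- (T2) $d(a,b)=h(a)+h(b)$ for $a,b$ in different groups;
- (T3) $h(a)+h(b)-2\sigma<d(a,b)\le h(a)+h(b)$ for distinct $a,b$ in the same group.

A tripod is meant to name a node at distance $h(a)$ from each member $a$. By (T2), the groups determine $h$.

An *item* is a tripod or a participant. A participant $b$ is treated as having three groups equal to $\{b\}$, with $h(b)=0$. For items $X=(A_1,A_2,A_3,h)$ and $X'=(A'_1,A'_2,A'_3,h')$, define

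$$\hat d(X,X')=\max_{i,j}\ \operatorname*{median}_{(a,b)\in A_i\times A'_j}\big(d(a,b)-h(a)-h'(b)\big),$$

using the lower median.

## 5 Proposed Algorithm

The algorithm first locates nodes by tripods, and then fills the gaps between them with trees.

**Algorithm $\mathsf{TRIPOD}(\alpha,\eta)$.**

1. Compute $\hat t$ and list all tripods.
2. Find the participants $b$ that lie on a cycle of length at most $45\sigma$ consisting of participants. Discard each tripod $X$ with $\hat d(X,b)\le50\sigma$ for some such $b$.
3. Accept all participants. Scan the remaining tripods in any order. Accept $X$ unless some accepted item $X'$ has $\hat d(X,X')=0$, or at least $\Lambda$ accepted items $X'$ have $\hat d(X,X')\le20\sigma$.
4. Form a graph $\widehat H$ on the accepted items by joining the pairs with $\hat d=1$.
5. Call accepted items $y,y'$ *linked* if $2\le\hat d(y,y')\le R$ and there is no accepted $z$ for which $\hat d(y,z)$ and $\hat d(z,y')$ are positive and sum to $\hat d(y,y')$. For each linked pair whose members have at most $\Lambda$ links each, form the set consisting of $y$, $y'$ and all items linked to both.
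6. For each distinct set so formed, test whether $\hat d$ on it is the leaf metric of a tree with unit edges. If so, add that tree to $\widehat H$, using new interior nodes.
7. Output the minimal representation $\widehat G$ of $\widehat H$.

The tree in Step 6 is unique and can be found in polynomial time [5]. The total running time is $n^{O(M)}$.

## 6 Analysis Under Exact Distances

### 6.1 Effect of Cycles and Quiet Paths

A short cycle can imitate a branch point, and a long quiet path may carry no route. We therefore single out two subsets of the giant component:

- $Z_0$ consists of the nodes within distance $200\sigma$ of a cycle of length at most $\eta L$;
- $Z_1$ consists of the nodes on a quiet path of length at least $R$.

Appendix A shows that a.a.s.

$$|Z_0|\le n^{\eta+o(1)},\qquad |Z_1|\le n^{\varphi(\alpha)+11\eta/\kappa+o(1)}.\tag{1}$$

### 6.2 Arbitrary Participants

**Theorem 1 (Edit Distance Under Every Placement).** *Fix $c>1$, $\alpha\in(1/2,\alpha_*]$ and $\varepsilon>0$, and let $\eta$ be small enough. A.a.s., for every subset $V$ of the giant component with $|V|\ge n^\alpha$, the output of $\mathsf{TRIPOD}(\alpha,\eta)$ satisfies*

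$$\Delta(\widehat G,\widetilde G_V;V)\le n^{\varphi(\alpha)+\varepsilon}.$$

**Remarks:**

*(i)* Since $\varphi(\alpha)<1$, the exponent $5/6$ of [1] is lowered to the optimal value $1/2$.

*(ii)* The participants may form a single ball, the trace of a random walk, or a set of leaves of the deepest pendant trees.

*(iii)* The proof gives the same bound for $\widehat H$ and $H$, so the lengths of the suppressed paths are also recovered.

**Proof Ideas:** In a union of a few paths, each independent cycle costs about $L$ edges, and quiet edges do not count towards this cost. Consequently the roughly $M^2$ geodesics of a tripod span only $O(M)$ cycles. This forces most of them through a common node, whatever the placement. To show that most hubs have a tripod, we prove that any two large sets of hubs are joined by a short path. The failure probability is small enough for a union bound over all placements.

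### 6.3 Locally Selected Participants

**Theorem 2 (Exact Recovery).** *Fix $c>1$ and $\varepsilon>0$. Take $\alpha=\alpha_*$ and $\eta$ small enough. Let $V_0$ contain each node of the giant component independently with probability $n^{\alpha_*-1}$, and put $V_1=V_0\cup Z_0\cup Z_1$. A.a.s. $|V_1|\le n^{\alpha_*+\varepsilon}$, and for every participant set $V\supseteq V_1$, algorithm $\mathsf{TRIPOD}(\alpha_*,\eta)$ recovers $H$ and $\widetilde G_V$ exactly.*

**Remarks:**

*(i)* For every $c>1$, fewer than $n^{2/3}$ participants suffice, and second shortest paths are not needed.

*(ii)* Unlike the sample in [1], the set $V_1$ is not uniform. The rule is local, however: a node can decide whether it lies in $Z_0\cup Z_1$ by inspecting $n^{\eta+o(1)}$ nodes around it. The algorithm is not told why a node participates.

**Proof Ideas:** The random participants supply a tripod for every hub outside $Z_0$. The other sources of error in Theorem 1 are now observed directly.

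## 7 Analysis Under Samples

**Theorem 3 (Sample Complexity).** *Theorems 1 and 2 remain valid if each distance is replaced by the unbiased sample variance of $m\ge C\log^5 n$ independent end-to-end delays, rounded to the nearest integer. The constant $C$ depends only on $c$ and the bound on link delays.*

**Proof Ideas:** Routes have $O(\log n)$ links, so all the rounded estimates are exact.

## 8 Converse Results & Discussion

**Theorem 4 (Lower Bounds).** *Fix $c>1$, $\varepsilon>0$ and any estimator $\widehat G$.*

*(a) If $1/2\le\alpha<\alpha_*$, then a.a.s. every participant set with $|V|\le n^\alpha$ has $\Delta(\widehat G,\widetilde G_V;V)\ge n^{\varphi(\alpha)-\varepsilon}$.*

*(b) If $0<\alpha<1$, then a.a.s. some participant set with $|V|=\lceil n^\alpha\rceil$ has $\Delta(\widehat G,\widetilde G_V;V)\ge n^{\alpha_*-\varepsilon}$.*

**Remarks:**

*(i)* Part (a) applies even if $V$ is chosen with full knowledge of $G$, so that its labels carry information. It shows that the exponents in Theorems 1 and 2 are optimal.

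*(ii)* Part (b) shows that the bound of Theorem 1 does not extend to $\alpha>\alpha_*$.

**Proof Ideas:** The 2-core has about $N=n^{1-\rho/\kappa}$ unbranched paths of length $\rho L$. A route uses one of them only if a participant is within about $(1-\rho)L/2$ of it, after subtracting its offset. If $\rho>2\alpha-1$ and $n^\alpha\ll N$, no placement comes this close to most of them. If $Nn^{(1-\rho)/2}\ll n$, an adversary can avoid all of them. Unused paths can be cut in the middle and rejoined at random, and the estimator cannot guess the pairing. The two regimes meet at $\alpha_*$.

## 9 Conclusion

Uniform sampling is unnecessary for discovering a sparse random graph from hop distances. Below $n^{\alpha_*}$ participants, their number determines the error exponent. Above it, their placement decides between exact recovery and a polynomial error. Unknown unequal link lengths remain open. So does a practical running time, since the degree of our polynomial grows as $\varepsilon\to0$.

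## Appendix A: Properties of Random Graphs

The statements in this appendix hold a.a.s. for each fixed value of their constants. First,

$$|B_j(v)|\le n^{o(1)}c^j\quad\text{for all }v,j.\tag{2}$$

Indeed, $|\Gamma_j(v)|$ is dominated by generation $j$ of a branching process with $\mathrm{Bin}(n,c/n)$ offspring. Divided by $c^j$, that generation size has uniformly bounded moments of each order. Apply Markov's inequality and a union bound over $v$ and $j\le L$.

Fix an integer $k$. A *marked graph* is a union $F\subset G$ of at most $k$ paths, each of length between $0$ and $kL$, together with at most $k$ quiet paths contained in $F$. Let $\ell_0$ count the edges on these quiet paths, and let $\ell_1$ count the other edges of $F$. Let $\chi$ be the number of edges of $F$ minus its number of nodes.

**Lemma 1 (Marked Graphs).** *For all $(\chi,\ell_0,\ell_1)$, there are at most $n^{-\chi+o(1)}c^{\ell_1}c_*^{\ell_0}$ marked graphs with these parameters.*

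*Proof.* A connected graph with at most $k^2L$ edges and $\chi>k^2$ has a connected subgraph with minimum degree at least two and $\chi=k^2+1$. There are $(\log n)^{O(1)}$ isomorphism types of such subgraphs, each with at most $1/n$ expected copies. We may thus assume that each component of $F$ has $\chi\le k^2$. As $F$ has at most $k$ components and $2k$ leaves, it is a subdivision of a multigraph of bounded size. This leaves $(\log n)^{O(1)}$ isomorphism types, markings included.

Fix a copy of one type in the complete graph. Call $x\in F$ *live* if it has a neighbor outside $F$ that has at least $\omega$ nodes within distance $s/2$ in $G-F$. Here $G-F$ is obtained by deleting the nodes of $F$, so liveness is independent of the edges of $F$.

If three of $s/2$ consecutive nodes of a path in $F$ are live, the middle one is a hub. Hence only $O(L/s)$ nodes of the marked paths are live, and their positions can be chosen in $n^{o(1)}$ ways. At least $\ell_0-o(L)$ nodes are not live.

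Test these nodes one at a time, exploring outside $F$ and outside all nodes found earlier. Examine at most $\log n$ neighbors, and stop each branch at depth $s/2$ or at $\omega$ nodes. Only $(\log n)^{O(1)}$ nodes are ever found. Conditionally on the past, each exploration therefore couples with a Poisson$(c)$ branching process with error $o(1)$. That process has extinction probability $c_*/c$, and on survival it grows at rate $c$. Since $c^{s/2}/\omega\to\infty$, each test fails to establish liveness with probability at most $c_*/c+o(1)$.

The expected number of marked graphs is thus at most $n^{-\chi+o(1)}c^{\ell_0+\ell_1}(c_*/c)^{\ell_0}$. Apply Markov's inequality to the $(\log n)^{O(1)}$ parameter triples. ∎

The following consequences are immediate; (A3) uses $cc_*<1$.

- **(A1)** Every marked graph has $\chi\le\ell_1/L+o(1)$.
- **(A2)** Quiet paths have length less than $L$. For fixed $0<\rho<\kappa$, at most $n^{1-\rho/\kappa+o(1)}$ nodes lie on quiet paths of length at least $\rho L$.
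- **(A3)** If at most three quiet subpaths cover at least half the edges of a cycle, then the cycle has length $o(L)$.
- **(A4)** There are at most $n^{\eta+o(1)}$ cycles of length at most $\eta L$.

Together with (2), these prove (1). Let $Q(a)$ be the set of nodes joined to $a$ by a quiet path, including $a$ itself.

**Lemma 2 (Quiet Neighborhoods).** *$|Q(a)|\le n^{o(1)}$ for every $a$.*

*Proof.* Let $T\subset G$ be a tree of diameter at most $s$ containing no hub. Call an edge of $T$ heavy if both of its sides have at least $\omega$ nodes. Heavy edges form a connected set, and three of them at one node would make that node a hub. So they form a path $P$. If there are none, let $P$ be a centroid of $T$. Every branch off $P$ has fewer than $\omega$ nodes, whence $|T|\le(s+1)(1+\omega\log n)\le\log^6n$.

Delete all hubs from $G$. By (A2), each remaining component has a spanning tree of depth less than $L$. Cutting it into layers of height $s/2$ bounds its size by $(\log n)^{O(L/s)}=n^{o(1)}$. Each node of $Q(a)$ is within distance one of $a$ or of a component containing a neighbor of $a$. ∎

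It follows that the giant component has $n^{1-o(1)}$ hubs, and that $t(a)<L$ on it. Combining Lemma 2 with (2) gives, within the giant component,

$$|\{x:d(a,x)\le t(a)+j\}|\le n^{o(1)}c^j,\qquad |\{a:d(a,x)\le t(a)+j\}|\le n^{o(1)}c^j.\tag{3}$$

Given a node $v$, a neighbor $v'$ and $1\le j\le\sigma$, list the set $\{x\in\Gamma_j(v):d(v',x)=j-1\}$ in label order. Cut the list into blocks of size $\lceil\log^2n\rceil$, dropping the remainder. Each block is a *seed* of $v$, and its *ball* is $B_j(v)$. Every hub has a seed, because $\omega/(\sigma\log n)\gg\log^2n$.

**Lemma 3 (Growth From Seeds).**

*(a) Fix $0\le\gamma<1$ and $\theta>0$, and let $N=\lceil n^\gamma\rceil$. Take any two families of $N$ seeds whose $2N$ balls are disjoint. Some seed of the first family is joined to some seed of the second by a path of length at most $(1-\gamma+\theta)L$ whose interior avoids all the balls.*

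*(b) Fix $0<\theta<\beta<1$. From each seed, at least $n^{\beta-\theta}$ nodes can be reached by paths of length at most $\beta L$ that meet its ball only in their first node.*

*Proof.* A seed is named by $v,v',j$ and its position in the list, so there are at most $n^4$ names. Fix $2N$ names. Reveal their balls by breadth-first search, testing only pairs with an end in one of the sets $B_{j-1}(v)$. We may assume that the seeds exist, and that their balls are disjoint and have size $n^{o(1)}$.

Fix $c'\in(1,c)$ and grow layers from the union of the first family. Given a layer of size $i$, test its pairs with all nodes outside the balls and the layers built so far. Keep $\lceil c'i\rceil$ of the neighbors found as the next layer. While $o(n)$ nodes have been used, the number found is binomial with mean $(c-o(1))i$. Each step therefore fails with probability $\exp(-\Omega(N\log^2n))$.

Stop when the layer size reaches $\sqrt{nN}\log n$, and repeat with the second family. The pairs between the two final layers are untested, and they contain no edge with probability at most $\exp(-cN\log^2n)$. These bounds survive a union over $n^{8N}$ choices of names. The resulting path has length at most $\log_{c'}(n/N)+3$, which proves (a) for $c'$ close to $c$. For (b), grow from one seed until the layer has size at least $n^{\beta-\theta}$. ∎

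Applying (a) with $\gamma=0$ to the hubs nearest to $a$ and $b$ gives, throughout the giant component,

$$d(a,b)\le t(a)+t(b)+L+o(L).\tag{4}$$

If the two balls intersect, this bound is immediate.

Call a path *$\theta$-cheap* if at most four quiet subpaths cover all but at most $(1-\theta)L$ of its edges.

**Lemma 4 (Congestion).** *Fix $\theta\in(0,1)$ and integers $N,j$. Let $A$ be a set of at most $N$ nodes. Let $E$ be a set of ordered pairs of distinct nodes of $A$, each joined by a $\theta$-cheap path $P_{ab}$. Suppose there are sets $C_w\subset A$ of size at most $j$ such that each node $w$ of each $P_{ab}$ has $a\in C_w$ or $b\in C_w$. Then $|E|\le12(j+1)^2N/\theta$.*

*Proof.* Start with the nodes of $A$ and add the paths one at a time, obtaining $F$. Put $\xi=\chi(F)+|A|$. A path with a new edge raises $\chi$ by at least one, so there are at most $\xi$ such paths. By (A1), $\xi-|A|\le(1-\theta)\xi+o(1)$. Hence $\xi\le2N/\theta$.

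Call a node of $F$ a junction if it is in $A$ or has degree at least three. Junctions divide $F$ into segments. If $i$ junctions lie outside $A$, there are $\xi+i$ segments, and $2(\xi+i)\ge3i$. So there are at most $3\xi$ segments.

Add each $a\in A$ to $C_a$. On $P_{ab}$, let $w'$ be the first junction after $a$ with $b\in C_{w'}$. The preceding junction $w$ has $a\in C_w$. Charge $(a,b)$ to the oriented segment $ww'$. Each oriented segment is charged at most $(j+1)^2$ times. ∎

From now on, *cheap* means $\eta$-cheap, and $J=2\lceil3/\eta\rceil$.

**Lemma 5 (Few Exits).** *For all $u,w$ and $1\le\tau\le11\sigma$, fewer than $J$ nodes of $\Gamma_\tau(u)$ start a cheap path to $w$ whose second node is outside $B_\tau(u)$.*

*Proof.* Suppose there are $J$ such paths with distinct first nodes. Truncate each at its first return to the ball, if any. Only its first and last edges can then meet the ball. We can therefore select $J/2$ paths successively so that the first edge of each lies on no earlier one.

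Start with $u$, $w$, and geodesics from $u$ to the path ends that lie in the ball. This graph has $\chi\ge-2$ and $o(L)$ edges. Each selected path raises $\chi$ by at least one. Now (A1) gives $J/2-2\le(1-\eta)J/2+o(1)$, a contradiction. ∎

## Appendix B: Proof of Theorem 1

Fix a graph with the properties of Appendix A. The arguments below use no further randomness of $G$, and so they apply to all $V$ at once.

### B.1 Offsets

**Lemma 6 (Offset Estimates).** *Fix $\beta>1/2$ and let $|V|\ge n^\beta$. Then $\hat t(a)\le t(a)+o(L)$ for every participant, and $\hat t(a)\ge t(a)-o(L)$ for at least half of them.*

*Proof.* Put $\delta(a,b)=t(a)+t(b)+L-d(a,b)$. By (4), $-o(L)\le\delta\le3L$. Fix $\theta\in(0,1)$, and call a pair of distinct participants close if $\delta(a,b)\ge\theta L$. Its geodesics are $\theta$-cheap.

Fix integers $j>1/(\beta-1/2)$ and $N$. Let $A$ be a uniform $N$-subset of $V$, and put $C_w=\{a\in A:d(a,w)\le t(a)+L/2\}$. By (3), some $|C_w|$ exceeds $j$ with probability at most $nN^jn^{j(1/2-\beta+o(1))}=o(1)$. Otherwise Lemma 4 bounds the number of close pairs in $A$ by $12(j+1)^2N/\theta$. Take expectations. Since $N$ is arbitrary, an $o(1)$ fraction of the pairs in $V$ are close. Since $\theta$ is arbitrary, the average $\bar\delta$ of $\delta$ over $V^2$ is $o(L)$.

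Let $\bar\delta(a)$ be the average of $\delta(a,b)$ over $b\in V$. Then

$$\mu(a)-(\mu+L)/2=t(a)-\bar\delta(a)+\bar\delta/2 .$$

The numbers $\bar\delta(a)$ are at least $-o(L)$ and have mean $o(L)$. Both claims follow, the second by Markov's inequality. ∎

### B.2 Fans

A set $A$ is a *fan at $u$ of radius $\tau\in\{\sigma,11\sigma\}$* if

$$\tau<d(u,a)\le t(a)+r+\eta L\qquad(a\in A),$$

and there are geodesics from $u$ to its members, called *legs*, that cross $\Gamma_\tau(u)$ at distinct nodes $x_a$. For a second fan $A'$ at $v$, write $y_b$ for the crossing nodes. A pair $(a,b)\in A\times A'$ is *regular* if

$$d(a,b)=d(a,x_a)+d(x_a,y_b)+d(y_b,b).$$

**Lemma 7 (Routes Follow Legs).**

*(a) For each node $w$ of the giant component, at most $J$ members $a$ of a fan are joined to $w$ by a path that avoids $x_a$ and has length at most $t(a)+t(w)+r+R+3\eta L$.*

*(b) There is an integer $K=K(\eta)$ such that the following holds for each fixed $N$. Let $A,A'$ be fans at $u,v$, possibly identical, of equal radius and of size at most $N$. Among the pairs with $d(a,b)\le d(u,a)+d(v,b)+R+\eta L$, at most $KN$ are not regular.*

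*Proof.* (a) Follow the leg from $x_a$ towards $a$ until it meets the given path, and then follow that path to $w$. The first step leaves $B_\tau(u)$. Outside three quiet subpaths, the result has at most $2r+R+4\eta L=(1-\eta)L$ edges. Apply Lemma 5.

(b) At most $N$ pairs have $a=b$. For every other pair in question, fix a geodesic $P_{ab}$; it is cheap. Let $C_w$ be the union of the exceptional sets in (a) for the two fans, so $|C_w|\le2J$.

Suppose $P_{ab}$ avoids $x_a$, and let $w\in P_{ab}$. If $d(w,b)<d(y_b,b)$, the subpath from $b$ to $w$ avoids $y_b$, so $b\in C_w$. Otherwise $d(a,w)\le d(u,a)+\tau+R+\eta L$, so $a\in C_w$. By Lemma 4 there are $O_\eta(N)$ such pairs. The same bound holds for the paths that avoid $y_b$.

If $P_{ab}$ visits $y_b$ strictly before $x_a$, then $b\in C_{x_a}$. This accounts for at most $2JN$ pairs. All remaining pairs are regular. ∎

### B.3 Correctness of Tripod Tests

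A node $w$ is an *anchor* of a tripod if $|d(a,w)-h(a)|\le10\sigma$ for at least 99% of each group. A node $v$ is a *center* if $d(a,v)=h(a)$ for at least 99% of each group and $B_{2\sigma}(v)$ induces a tree. A participant is its own anchor and center.

The members satisfying these conditions form a fan of radius $11\sigma$ at $w$, or of radius $\sigma$ at $v$, respectively. The length bounds follow from (T1) and Lemma 6. A shared crossing node would give $d(a,b)\le h(a)+h(b)-2\sigma$, contrary to (T2) and (T3).

**Lemma 8 (Centers).** *If $M$ is large enough, every tripod has an anchor $w$ such that either the tripod has a center, or $B_{22\sigma}(w)$ contains a cycle of length at most $45\sigma$.*

*Proof.* Geodesics between members are cheap. Take any $M_0$ members, where $M_0>1+12(K+1)^2/\eta$ is a constant. Apply Lemma 4 to them with $C_w=\{a:d(a,w)\le h(a)\}$. It yields a node $w$ and $K+1$ members in $C_w$. By (T2), (T3) and the triangle inequality, these members satisfy

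$$h(a)-2\sigma\le d(a,w)\le h(a),$$

and they form a fan of radius $\sigma$ at $w$.

Fix one such fan, at $w$. Any other, at $w'$, has a regular pair with it by Lemma 7(b). That pair has $d(x_a,y_b)\le6\sigma$, so $d(w,w')\le8\sigma$. Thus every set of $M_0$ members contains one with $|d(a,w)-h(a)|\le10\sigma$. Fewer than $M_0$ members violate this inequality, and $w$ is an anchor.

If $B_{22\sigma}(w)$ does not induce a tree, it contains the required cycle. Otherwise, distances between nodes of $B_{11\sigma}(w)$ are distances in this tree. The fan of radius $11\sigma$ at $w$ has at most $3KM$ irregular pairs. By averaging, it has pairwise regular members $a_i\in A_i$, $i=1,2,3$, such that at most $20K$ members are irregular with one of them.

Put $g(a)=h(a)-d(a,x_a)$. Regular pairs from different groups satisfy $d(x_a,x_b)=g(a)+g(b)$. Let $v$ be the median of $x_{a_1},x_{a_2},x_{a_3}$ in the tree, so that $d(v,x_{a_i})=g(a_i)$.

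Let $a\in A_1$ be regular with $a_2$ and $a_3$. The median of $x_a,x_{a_2},x_{a_3}$ lies on the path from $x_{a_2}$ to $x_{a_3}$, at distance $g(a_2)$ from $x_{a_2}$. It therefore equals $v$. Hence $d(x_a,v)=g(a)$ and $d(a,v)\le h(a)$. The same holds in the other groups, and (T2) forces equality. There are at most $M_0+20K\le M/100$ exceptions, so $v$ is a center. ∎

**Lemma 9 (Distances Between Items).** *Write $\hat d=\hat d(X,X')$.*

*(a) If $X,X'$ have anchors $w,w'$, then $\hat d\le d(w,w')+20\sigma$. If also $\hat d\le R$, then $d(w,w')\le\hat d+64\sigma$.*

*(b) If they have centers $u,v$, then $\hat d\le d(u,v)$, with equality whenever $\hat d\le R$.*

*Proof.* The case of two participants is trivial, so let $X$ be a tripod. The upper bounds on $\hat d$ follow from the triangle inequality, which applies to at least 98% of the pairs in each $A_i\times A'_j$.

Assume $\hat d\le R$, and first let $X'$ be a tripod. At least half of the pairs in each $A_i\times A'_j$ satisfy

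$$d(a,b)\le h(a)+h'(b)+\hat d.\tag{5}$$

By Lemma 7(b), for large $M$, each $A_i\times A'_j$ contains a regular pair of fan members satisfying (5). For the fans at the anchors, this gives $d(x_a,y_b)\le\hat d+42\sigma$, which proves (a).

For (b), use the fans at the centers. By (T2), legs from different groups of a tripod have different first edges.

Suppose $u\ne v$. Call an edge at $u$ *blocked* if it begins a path to $v$ of length at most $R+4\sigma$. Three blocked edges would give a graph with $\chi\ge1$ and at most $3R+12\sigma$ edges, contradicting (A1). So some group $A_i$ has no leg that starts with a blocked edge. Choose $A'_j$ symmetrically at $v$.

Take a regular pair in $A_i\times A'_j$ satisfying (5), and a geodesic $W$ from $x_a$ to $y_b$. Then $|W|\le\hat d+2\sigma$. Consider the walk along the leg from $u$ to $x_a$, along $W$, and along the leg from $y_b$ to $v$. Its first edge is unblocked, so it returns to $u$ before visiting $v$. Its last edge is unblocked, so its final leg avoids $u$. Hence $W$ visits $u$ before any visit to $v$. By symmetry $W$ also visits $v$. Thus $|W|=d(u,v)+2\sigma$, and $d(u,v)\le\hat d$.

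Suppose $u=v$. Each first edge of a leg of $A_1$ is used by at most one group of $X'$. So for some $j$, at most $M/3$ members of $A_1$ share a first edge with $A'_j$. More than half of $A_1\times A'_j$ then consists of regular pairs with different first edges. These have $d(a,b)=h(a)+h'(b)$, because $B_{2\sigma}(u)$ induces a tree. Hence $\hat d=0$.

Finally, let $X'$ be a participant $b$. By Lemma 7(a), each group has a fan member satisfying (5) and $d(a,b)=d(a,x_a)+d(x_a,b)$. This proves (a). It also proves (b) for $u\neq b$, by the same walk argument with no final leg. If $u=b$, all the medians are zero. ∎

### B.4 Existence of Tripods

A seed of $v$ is *served* by a participant $a$ if $d(v,a)\ge30\sigma$ and there is a path from the seed to $a$, of length at most $\hat t(a)+r-\sigma$, that meets the seed's ball only in its first node. Let $Z_2$ be the set of nodes that have an unserved seed.

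**Lemma 10 (Coverage).** *If $|V|\ge n^\alpha$, then $|Z_2|\le n^\alpha$.*

*Proof.* Suppose not, and put $N=\lceil n^{\alpha-\eta}\rceil$. By Lemma 2, a hub is the nearest hub of at most $n^{o(1)}$ participants. By Lemma 6 and (2), we can choose $N$ participants with $\hat t(a)\ge t(a)-o(L)$ whose nearest hubs are pairwise more than $2\sigma$ apart. Fix geodesics from these participants to their hubs.

Only $Nn^{o(1)}$ nodes are within $30\sigma$ of these geodesics. Outside that set, choose $N$ nodes of $Z_2$ that are pairwise more than $2\sigma$ apart, and one unserved seed of each. Lemma 3(a) joins one of these seeds to a seed of a chosen hub in at most $(1-\alpha+2\eta)L$ steps. Continue to that hub and then to its participant $a$. The walk does not return to the first ball, and its length is at most

$$r-\eta L+\sigma+t(a)\le\hat t(a)+r-\sigma .$$

So the seed is served, a contradiction. ∎

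**Lemma 11 (Hubs Are Found).** *Every hub $v\notin Z_0\cup Z_2$ is a center of some tripod.*

*Proof.* The ball $B_{2\sigma}(v)$ induces a tree. Each of three branches at $v$ has a level $j\le\sigma$ with at least $\omega/\sigma$ nodes, and hence with at least $\log n$ disjoint seeds. For each of these seeds take a serving path, from a node $x$ to a participant $a$. Then $30\sigma\le d(v,a)\le\hat t(a)+r$.

Suppose some geodesic from $a$ to $v$ avoids $x$. Follow the serving path until it meets that geodesic, and continue to $v$. This is a cheap path from $x$ whose first step leaves $B_j(v)$. By Lemma 5, this happens for at most $J$ seeds per branch.

Keep $M'$ of the other seeds in each branch, where $M'>3KM^2$ is a constant. Geodesics from $v$ to their participants pass through the corresponding nodes $x$. These participants are therefore distinct and form a fan of radius $\sigma$ at $v$. By Lemma 7(b) it has at most $3KM'$ irregular pairs.

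Choose $M$ members at random from each branch. The expected number of irregular pairs of distinct chosen members is at most $3KM'(M/M')^2<1$. A choice with none satisfies (T1)–(T3) for $h(a)=d(v,a)$. ∎

### B.5 Assembly

Call an accepted item *spurious* if it has no center. Its anchor from Lemma 8 lies in $Z_0$. By Lemma 9(a) and Step 3, at most $\Lambda$ accepted tripods share an anchor. So there are at most $n^{2\eta+o(1)}$ spurious items.

By Lemma 9(b), the other accepted items have distinct centers. We identify them with the set $Y$ of these centers. A center of a tripod lies on a geodesic between participants, so $V\subset Y\subset H$. On $Y$, the functions $d$ and $\hat d$ agree whenever either is at most $R$.

Put $Z=Z_0\cup Z_1\cup Z_2$. We claim that every hub $v\notin Z$ lies in $Y$. Take its tripod from Lemma 11. As $v\notin Z_0$, Lemma 9(a) shows that the tripod survives Step 2 and has $\hat d>20\sigma$ to every spurious item. Moreover $|B_{20\sigma}(v)|<\Lambda$. So Step 3 rejects it only if $v$ is already represented.

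A *piece* is a component of $H-Y$, called its interior, together with the edges of $H$ that meet this component. A piece is *tame* if its interior avoids $Z$. All paths within a tame piece that have no interior node in $Y$ are quiet. Tame pieces have two further properties.

*A tame piece is a tree whose leaves are its nodes in $Y$.* A cycle in the piece with at most one node in $Y$ is covered by two quiet paths. By (A3) it would put an interior node in $Z_0$. Hence the interior is a tree, and each adjacent node of $Y$ is attached to it by one edge. Interior nodes are hidden, so their degree in $H$ is at least two.

*Each leaf-to-leaf path is the unique geodesic between its ends, and has length less than $R$.* The length bound holds because the interior avoids $Z_1$. If uniqueness fails, take a shortest subpath $P$ that is not the unique geodesic between its ends, and a geodesic $P'\ne P$ between these ends. By minimality, $P\cup P'$ is a cycle. The quiet path $P$ covers at least half of it, so (A3) again puts an interior node in $Z_0$.

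Call $y\in Y$ *safe* if all pieces at $y$ are tame and every spurious item has $\hat d>R$ to $y$. By the two properties, the items linked to a safe $y$ are exactly the other leaves of its pieces. There are at most $|Q(y)|\le\Lambda$ of them.

Let $y,y'$ be safe leaves of a piece $T$. Suppose some $z$ outside $T$ is linked to both. The geodesics from $z$ to $y$ and to $y'$ run through other tame pieces. Together with the path from $y$ to $y'$ in $T$, they contain a cycle through the interior of $T$ that is covered by three quiet paths. By (A3), this contradicts tameness. So Step 5 produces exactly the leaf set of $T$, and Step 6 adds $T$ once. Step 4 finds exactly the edges of $H$ within $Y$.

It remains to count errors. Each interior node of a piece that is not tame is joined to $Z$ by a quiet path, namely a shortest path to $Z$ within that interior. By Lemma 2, such pieces have at most $|Z|n^{o(1)}$ edges in total. A node of $Y$ with $\hat d\le R$ to a spurious item is within $R+64\sigma$ of $Z_0$. By (1) and (2), the number $U$ of unsafe or spurious items therefore satisfies

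$$U\le|Z|n^{o(1)}+n^{1/3+\eta+o(1)}.$$

An edge of $H$ can be missed only if its piece is not tame or has an unsafe leaf. There are at most $(|Z|+U)n^{o(1)}$ such edges.

An extra edge arises in one of two ways. In Step 4 it has a spurious end, and its other end is spurious or unsafe. In Step 6 it belongs to a tree generated by a link with a spurious or unsafe end. There are at most $U\Lambda$ such trees, each with at most $\Lambda R$ edges. So there are at most $Un^{2\eta+o(1)}$ extra edges.

Finally, $\alpha\le\alpha_*\le\varphi(\alpha)$. By (1) and Lemma 10,

$$\Delta(\widehat H,H;V)\le n^{\varphi(\alpha)+11\eta/\kappa+2\eta+o(1)}.$$

Take $\eta$ small and pass to minimal representations, using Section 3.2. ∎

## Appendix C: Proof of Theorem 2

A.a.s. $|V_0|=\Theta(n^{\alpha_*})$, so (1) gives the bound on $|V_1|$. Lemma 6 applies to every $V\supseteq V_1$.

By Lemma 3(b), each seed of a node $v$ reaches at least $n^{1-\alpha_*+\eta}$ nodes by paths of length at most $r-\sigma$ that do not return to its ball. These nodes lie in the giant component, and only $n^{o(1)}$ of them lie in $B_{30\sigma}(v)$. The set $V_0$ misses all the others with probability at most $\exp(-n^\eta/2)$. There are at most $n^4$ seeds, and $\hat t\ge0$. So a.a.s. $Z_2$ is empty for every $V\supseteq V_1$.

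Consider a tripod with no center. By Lemma 8, there is a cycle of length at most $45\sigma$ within distance $22\sigma$ of its anchor. All nodes of this cycle lie in $Z_0\subset V$, and by Lemma 9(a) they have $\hat d\le42\sigma$ to the tripod. Step 2 therefore discards it, and there are no spurious items.

Since $Z\subset V\subset Y$, every piece is tame and every node of $Y$ is safe. Section B.5 now gives $\widehat H=H$. ∎

## Appendix D: Proof of Theorem 3

By (4), routes have at most $4L$ links. Changing one sample thus changes a sample variance by $O(L^2/m)$. By the bounded differences inequality, an estimate differs from its mean $d(a,b)$ by at least $1/2$ with probability at most $2\exp(-\Omega(m/L^4))$. This is at most $n^{-3}$ for large $C$. Take a union bound over all pairs. ∎

## Appendix E: Proof of Theorem 4

We may assume that the estimator is deterministic, by conditioning on its random bits. The *kernel* $\mathcal K$ is obtained from the 2-core of $G$ by dropping isolated cycles and suppressing nodes of degree two. A.a.s. it is the kernel of the giant component. We use the following result.

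> **Theorem (Ding, Lubetzky and Peres [7, Theorem 1]).** Let $\lambda$ be normal with mean $c-c_*$ and variance $1/n$. Draw $n$ independent Poisson$(\lambda)$ degrees, conditioned on those that are at least three having an even sum. Form a random multigraph with the degrees that are at least three (the configuration model). Replace its edges by paths of independent lengths, equal to $i\ge1$ with probability $(1-c_*)c_*^{i-1}$. Attach an independent Poisson$(c_*)$ Galton–Watson tree to each node. Every property that holds a.a.s. in this model holds a.a.s. for the giant component of $\mathcal G(n,c/n)$.

Fix $0<\rho<\kappa/2$ and an odd integer $\ell=\rho L+O(1)$. Put $p=(1-c_*)c_*^{\ell-1}$. A kernel edge is *long* if its path has exactly $\ell$ edges. Let $N$ be the number of long edges.

Delete the middle edge of each long path, obtaining $G^-$. Call the $2N$ ends of the deleted edges *tips*; they correspond to the long half-edges of $\mathcal K$. Let $\mathcal F$ consist of $G^-$ and the set of tips. Every perfect matching of the tips gives a simple graph with the same number of edges and the same $\mathcal F$. Hence, given $\mathcal F$, the true matching is uniform.

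The *type* of a half-edge of $e$ at $x$ is the isomorphism class of the rooted ball of radius $s$ about $x$ in $\mathcal K-e$. Let $\mathcal K^-$ be the kernel without its long edges. A tip is *isolated* if no other long half-edge is attached within distance $s+1$ of its kernel node in $\mathcal K^-$. It is *rare* if it is isolated and at most one other isolated tip has its type. The rare tips and their types are determined by $\mathcal F$.

A node of the giant component *hangs on* the kernel node, or the interior of the kernel edge, that contains its nearest node of the 2-core.

**Lemma 12 (Long Edges).** *A.a.s. the following hold.*

*(a) $N=n^{1-\rho/\kappa+o(1)}$, and $O(\log^2n)$ nodes hang on each kernel node or edge.*

*(b) Every ball $B$ of the giant component contains ends of at most $n^{o(1)}(1+p|B|)$ long edges.*

*(c) All but $o(N)$ tips are rare.*

*Proof.* Work in the model of [7] and condition on the degrees. A.a.s. they are at most $\log n$, their sum is $\Theta(n)$, and degrees three and four each occur $\Theta(n)$ times.

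(a) The variable $N$ is binomial with mean $\Theta(pn)$. Path lengths and tree sizes have exponential tails.

(b) Fix the kernel and run Dijkstra's algorithm from a kernel node $x$. Reveal the length of an edge when one of its ends is first settled. The lengths appear as an i.i.d. sequence. By Chernoff's bound, for all $x$ and $i$ simultaneously, at most $6pi+\log^2n$ of the first $i$ edges are long. The edges with an end in a ball $B$ about $x$ form an initial segment of this sequence, of size at most $|B|\log n$. For a ball $B$ with any other center, its kernel nodes are covered by at most two balls that are contained in $B$ and centered at kernel nodes.

(c) A long half-edge fails to be isolated with probability $n^{o(1)}(p+1/n)=o(1)$. Next choose two half-edges uniformly. With error $n^{-1+o(1)}$, their neighborhoods couple with two independent Galton–Watson trees of depth $s$. The offspring law is supported on $[2,\log n]$, and gives both $2$ and $3$ a probability bounded away from zero.

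Let $q_j$ be the largest probability of an isomorphism class at depth $j$. Given the preceding generations, generation $j$ is a sum of at least $2^{j-1}$ independent offspring counts. The standard anti-concentration bound for such sums gives $q_j=O(2^{-j/2})$. Once $q_j\le\log^{-4}n$, conditioning on the degree of the root gives

$$q_{j+1}\le\max_{2\le i\le\log n}i!\,q_j^i\le(q_j\log n)^2\le q_j^{3/2}.$$

So $q_j\le1/n$ after $O(\log\log n)$ levels, and in particular $q_s\le1/n$.

The expected number of pairs of half-edges of equal type is therefore at most $n^{1+o(1)}$. Lengths are independent of the kernel, so the expected number of such pairs on two different long edges is at most $p^2n^{1+o(1)}=o(pn)$. Apply Markov's inequality. ∎

Say that $V$ *disturbs* a long edge if some participant hangs on it, or within kernel distance $s+1$ of it.

**Lemma 13 (Few Outputs Cannot Succeed).** *Fix $\theta>0$. Let $\mathcal O$ be a family of at most $n^{o(N)}$ multigraphs determined by $\mathcal F$. A.a.s., $\Delta(F,\widetilde G_V;V)>Nn^{-\theta}$ for all $F\in\mathcal O$ and all $V$ that disturb at most $N/4$ long edges.*

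*Proof.* We may ignore members of $\mathcal O$ with more than $2cn$ edges. For each other $F$, define the types of its half-edges as above. List the pairs of rare tips whose types occur on the two halves of some edge of $F$. The list is determined by $\mathcal F$ and $F$, and has at most $8cn$ pairs.

Suppose $\Delta(F,\widetilde G_V;V)\le Nn^{-\theta}$. An undisturbed long edge has the same neighborhood of radius $s$ in $\widetilde G_V$ as in $\mathcal K$. Each edit touches at most $n^{o(1)}$ of these neighborhoods. By Lemma 12(c), at least $i=\lceil N/2\rceil$ pairs of the true matching are then in the list.

Any $i$ given pairs belong to the uniform matching with probability at most $N^{-i}$. Conditionally on $\mathcal F$, the preceding event thus has probability at most

$$\left(\frac{8ecn}{iN}\right)^{i}=n^{-\Omega(N)},$$

since $N=n^{1-\rho/\kappa+o(1)}$ and $\rho<\kappa/2$. Take a union bound over $\mathcal O$. ∎

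Put $\rho_*=2\alpha_*-1=\kappa/(2+\kappa)$, which is less than $\kappa/2$.

**Proof of (a).** Choose $\rho\in(2\alpha-1,\rho_*)$. Then $1-\rho/\kappa>\alpha_*>\alpha$. Any $V$ with $|V|\le n^\alpha$ disturbs at most $n^{\alpha+o(1)}=o(N)$ long edges.

Call a long edge *used* if its middle edge lies on a geodesic between participants $a,b$. At most $|V|$ long edges have a participant hanging on them. Any other used edge is traversed in full. By (4), one of its ends then lies within distance

$$t(a)+(1-\rho)L/2+o(L)$$

of $a$, or within the corresponding distance of $b$. By (3) and Lemma 12(b), the number of used edges is at most

$$n^{\alpha+o(1)}\big(1+pn^{(1-\rho)/2}\big)=n^{\alpha+o(1)}+Nn^{\alpha-(1+\rho)/2+o(1)}\le Nn^{-\theta}$$

for a small enough $\theta>0$. This holds for all such $V$ simultaneously.

The distances on $V$ are the same in $G$ as in $G^-$ with only the used middle edges restored. Let $\mathcal O$ contain the estimator's output for every choice of at most $n^\alpha$ participants and at most $Nn^{-\theta}$ pairs of tips added to $G^-$. This family is determined by $\mathcal F$, and

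$$|\mathcal O|\le(n+1)^{n^\alpha+2Nn^{-\theta}}=n^{o(N)}.$$

It contains the actual output for every $V$ in question. By Lemma 13, the error is at least $n^{1-\rho/\kappa-\theta-o(1)}$. Take $\rho$ close to $2\alpha-1$ and $\theta$ small. ∎

**Proof of (b).** Choose a small $\theta>0$, and $\rho<\kappa/2$ with $\rho>(1+\theta)\rho_*$. Exclude every node that would disturb a long edge, and every node within distance $(1+\theta)L/2$ of a tip. By (2) and Lemma 12(a), at most

$$Nn^{(1+\theta-\rho)/2+o(1)}=n^{1-\Omega(1)}$$

nodes are excluded. So $n^{1-o(1)}$ hubs remain. Let $V$ consist of the $\lceil n^\alpha\rceil$ remaining hubs with the smallest labels. The excluded set is determined by $\mathcal F$, and so is whether a remaining node is a hub. Hence $V$ is determined by $\mathcal F$.

Hubs have offset zero, so (4) bounds all distances on $V$ by $L+o(L)$. A path between participants through a deleted edge has length greater than $(1+\theta)L$. The distances on $V$ are therefore those of $G^-$, and the estimator's output is determined by $\mathcal F$. Lemma 13, applied to this single output, gives an error of at least $n^{1-\rho/\kappa-\theta-o(1)}$. Take $\theta$ small and $\rho$ close to $\rho_*$, and use $1-\rho_*/\kappa=\alpha_*$. ∎

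## References

1. A. Anandkumar, A. Hassidim and J. Kelner. Topology discovery of sparse random graphs with few participants. *Random Structures & Algorithms* 43 (2013). arXiv:1102.5063.
2. P. Bastide. Distance reconstruction of sparse random graphs. arXiv:2407.17376.
3. G. Berkolaiko, N. Duffield, M. Ettehad and K. Manousakis. Graph reconstruction from path correlation data. arXiv:1804.04574.
4. S. Bhamidi, R. Rajagopal and S. Roch. Network delay inference from additive metrics. *Random Structures & Algorithms* 37 (2010).
5. P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, 1971.
6. J. Chalopin and V. Chepoi. Boundary rigidity of finite CAT(0) cube complexes. arXiv:2310.04223.
7. J. Ding, E. Lubetzky and Y. Peres. Anatomy of the giant component: the strictly supercritical regime. *European Journal of Combinatorics* 35 (2014). arXiv:1202.6112.
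8. P. L. Erdős, M. Steel, L. Székely and T. Warnow. A few logs suffice to build (almost) all trees (I). *Random Structures & Algorithms* 14 (1999).
9. D. Fernholz and V. Ramachandran. The diameter of sparse random graphs. *Random Structures & Algorithms* 31 (2007).
10. J. Haslegrave. Determining triangulations and quadrangulations by boundary distances. arXiv:2111.13556.
11. S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.
12. M. Krivelevich and M. Zhukovskii. Reconstructing random graphs from distance queries. arXiv:2404.18318.
13. L. Ma, T. He, K. K. Leung, A. Swami and D. Towsley. Identifiability of link metrics based on end-to-end path measurements. *ACM Internet Measurement Conference*, 2013.
14. C. Mathieu and H. Zhou. A simple algorithm for graph reconstruction. arXiv:2112.04549.
15. O. Riordan and N. Wormald. The diameter of sparse random graphs. *Combinatorics, Probability and Computing* 19 (2010). arXiv:0808.4067.
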